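# Dominated Strategies Can Take Over Projected Gradient Dynamics

Claude

*Autonomous unpublished manuscript*

We show that projected gradient learning can be confined almost entirely to strictly dominated strategies. Take any bimatrix game and any coarse correlated equilibrium in which neither player's action is constant. We add strictly dominated copies of the existing strategies so that both players put probability at least $1-\varepsilon$ on the copies in every round, while the long-run distribution of play is within $\varepsilon$ of the given equilibrium. This holds on an open set of games, from all but an $\varepsilon$ fraction of initial conditions, and for any prescribed step sizes that vanish and are not summable, such as $1/\sqrt t$.

We deduce the exact worst case of the algorithm. With payoffs in $[0,1]$, the supremum of the long-run frequency of actions dominated by a margin $d$ is $\min\{1,(1-d)/d\}$, the largest value that the no-regret property permits. It is approached in dominance-solvable games in which the unique rationalisable action is eventually never played.

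## 1 Introduction

No-regret learning, which goes back to [Hannan, 1957], is a standard model of adaptive behaviour in games. It asks little of the players, and it ensures that empirical play approaches the set of coarse correlated equilibria (CCE). Projected gradient ascent is one of the simplest algorithms with this property [Zinkevich, 2003].

A CCE may, however, be supported on strictly dominated strategies [Viossat and Zapechelnyuk, 2013]. Purpose-built no-regret algorithms can reach any CCE [Monnot and Piliouras, 2017], and can play dominated strategies in every round [Piliouras et al., 2026]. Many natural algorithms behave better. Regularised learning in continuous time eliminates iteratively dominated strategies [Mertikopoulos and Sandholm, 2016]. For domination by pure actions, mean-based and no-internal-regret learners do so in time average [Nisan and Zerah, 2026].

Projected gradient ascent also guarantees more than no regret. Its play approaches the semicoarse, proximal and conservative refinements of CCE [Ahunbay and Bichler, 2025; Cai et al., 2025; Soleymani et al., 2026]. [Piliouras et al., 2026] show that the first two refinements admit dominated strategies, but membership of these sets does not imply that the algorithm reaches an outcome.

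On actual trajectories, [Sandholm et al., 2008] found a surviving dominated strategy under the single-population projection dynamic. The closest work to ours is [Anonymous, 2026]. It gives one $3\times2$ game in which, for sufficiently small step sizes and a positive-measure set of initial conditions, the probability of a dominated action has positive limit superior. Its authors conjecture that this occurs on an open set of games.

Our main contribution is to prove this conjecture and to determine how large the failure can be. In our games, dominated actions hold almost all of both players' probability in every round, from nearly all initial conditions, and the early steps need not be small. The resulting play can approximate any CCE of any bimatrix game, apart from Nash equilibria in which some player does not randomise. We also obtain the exact trade-off between the margin of domination and the frequency of play. The price is that our games are large.

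Several ingredients have precedents. Adding a "feeble twin" to a cycling game is the method of [Berger and Hofbauer, 2006] and [Hofbauer and Sandholm, 2011]. The latter obtain survival from most initial conditions for a class of continuous dynamics that excludes projection. Our cycle of best replies is in the spirit of [Shapley, 1964]. [Ahunbay and Bichler, 2025] point out that duplicating actions distorts gradient dynamics. We use this distortion to separate time scales: large groups of twins pass probability around a cycle too quickly for the better actions to collect it.

## 2 Set Up

A bimatrix game $G$ has disjoint finite action sets $\Sigma_1,\Sigma_2$ and mixed strategy sets $X=\Delta(\Sigma_1)$ and $Y=\Delta(\Sigma_2)$. For either player, $u(a,b)$ denotes the payoff from playing $a$ when the opponent plays $b$. We extend $u$ bilinearly.

**Definition 2.1.** An action $a$ is *strictly dominated* if some mixed strategy $q$ has $u(q,b)>u(a,b)$ for all $b$. It is *$d$-dominated* if some pure action $a'$ has $u(a',b)\ge u(a,b)+d$ for all $b$.

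**Definition 2.2.** A distribution $\sigma$ on $\Sigma_1\times\Sigma_2$ is an *$\varepsilon$-CCE* if
$$\sum_{i,j}\sigma_{ij}\big(u(a,j)-u(i,j)\big)\le\varepsilon\qquad\text{for all }a\in\Sigma_1,$$
and likewise for player 2. A CCE is a $0$-CCE.

### 2.1 Projected gradient algorithm

Let $\Pi$ denote Euclidean projection. Given step sizes $\gamma_t>0$ and an initial profile $(x^1,y^1)$, the players update by
$$x^{t+1}=\Pi_X\big(x^t+\gamma_t(g^t_i)_{i\in\Sigma_1}\big),\qquad y^{t+1}=\Pi_Y\big(y^t+\gamma_t(g^t_j)_{j\in\Sigma_2}\big).$$
The sequence is a *trajectory* if $g^t_i=u(i,y^t)$ and $g^t_j=u(j,x^t)$. It is a *$\rho$-trajectory* if these equalities hold up to arbitrary errors of absolute value at most $\rho$. Every trajectory of a game whose payoffs are within $\rho$ of those of $G$ is a $\rho$-trajectory of $G$.

### 2.2 Regret and step sizes

Player 1 has *no regret* if $\max_a\sum_{t\le T}\big(u(a,y^t)-u(x^t,y^t)\big)\le o(T)$, and similarly for player 2.

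We call step sizes *standard* if they are non-increasing, $\gamma_t\to0$ and $t\gamma_t\to\infty$. Examples are $\gamma_t=t^{-\alpha}$ with $0<\alpha<1$. For non-increasing steps, regret along a trajectory is at most $O(1/\gamma_T+\sum_{t\le T}\gamma_t)$ [Zinkevich, 2003]. Standard steps therefore give no regret.

### 2.3 Feeble twins

**Definition 2.3.** An *$\varepsilon$-extension* of $G$ is a bimatrix game $\hat G$, with payoffs $\hat u$, obtained by adding actions to $G$. We call the old actions *originals* and the new ones *twins*. Each twin $a$ has a *parent* $\pi(a)$, which is a mixed strategy of its owner in $G$, and each original is its own parent. For every opposing action $b$ of $\hat G$, we require:

1. $\hat u(a,b)<\hat u(\pi(a),b)$ for every twin $a$;
2. $|\hat u(a,b)-u(a,\pi(b))|\le\varepsilon$ for every original $a$.

Thus each twin is strictly dominated by its parent, and looks almost like its parent to the opponent's originals. Extending $\pi$ linearly, play in round $t$ of $\hat G$ induces the distribution
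$$\sigma^t=\pi(x^t)\otimes\pi(y^t)$$
on $\Sigma_1\times\Sigma_2$.

## 3 Results

Call a set of initial profiles *$\varepsilon$-large* if it is relatively open, contains the uniform profile, and has normalised Lebesgue measure at least $1-\varepsilon$.

**Theorem 3.1.** *Let $G$ have payoffs in $(0,1)$, and let $\varepsilon\in(0,1)$. Let $\sigma$ be a CCE of $G$ whose marginals have supports $S_1,S_2$, each with at least two elements. Then there is $\delta>0$ with the following property.*

*For every positive sequence $(\bar\gamma_t)$ with $\limsup_t\bar\gamma_t<\delta$, there are an $\varepsilon$-extension $\hat G$ with payoffs in $(0,1)$, a number $\rho>0$ and an $\varepsilon$-large set $Z$ such that every $\rho$-trajectory of $\hat G$ from $Z$, with $0<\gamma_t\le\bar\gamma_t$ and $\sum_t\gamma_t=\infty$, satisfies the following.*

*(i) In every round, each player puts probability at least $1-\varepsilon$ on twins.*

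*(ii) Average play approximates $\sigma$ in total variation:*
$$\limsup_{T\to\infty}\Big\|\frac{\sum_{t\le T}\gamma_t\sigma^t}{\sum_{t\le T}\gamma_t}-\sigma\Big\|_{TV}\le\varepsilon .$$
*For standard steps, the same holds for $\frac1T\sum_{t\le T}\sigma^t$.*

*(iii) From some round on, every twin used by player $p$ has a pure parent in $S_p$, and player $p$ puts probability zero on each original $a$ with*
$$\max_{b\in S_{-p}}u(a,b)<\min_{a'\in S_p,\ b\in S_{-p}}u(a',b).\tag{1}$$

*If $G$ has a pure Nash equilibrium, all parents can be taken to be pure.*

Strict domination survives small changes of payoffs, and the theorem covers $\rho$-trajectories. Its conclusions therefore hold on an open set of games, which proves the conjecture of [Anonymous, 2026].

The choice $\bar\gamma_t=1/\sqrt t$ covers the usual schedule from its first round. The choice $\bar\gamma_t=\delta/2$ gives one game that works for all small non-summable steps, including constant ones. That game also works for optimistic gradient ascent with sufficiently small steps, because $2\hat u(a,y^t)-\hat u(a,y^{t-1})$ differs from $\hat u(a,y^t)$ by $O(\gamma_{t-1})$.

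The condition on the marginals excludes only Nash equilibria in which some player uses a pure action. Some exclusion is needed, since a strictly dominant action remains dominant in every $\varepsilon$-extension when $\varepsilon$ is small.

The actions that take over can be dominated by a wide margin. For $d\in(0,1)$, let $D_p^t$ be the probability that player $p$ puts on $d$-dominated actions in round $t$, and set
$$\mu(d)=\min\Big\{1,\frac{1-d}{d}\Big\}.$$

**Corollary 3.2.** *Fix $d,\varepsilon\in(0,1)$ and standard step sizes. There are a non-empty open set of bimatrix games with payoffs in $(0,1)$ and an $\varepsilon$-large set $Z$ with the following properties. In each of these games, two rounds of deleting actions strictly dominated by pure actions leave one action per player. Along every trajectory from $Z$, for both players $p$:*

*(i) the surviving action has probability zero from some round on;*

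*(ii) $\liminf_T\frac1T\sum_{t\le T}D_p^t\ge\mu(d)-\varepsilon$;*

*(iii) if $d<1/2$, then $D_p^t\ge1-\varepsilon$ for all sufficiently large $t$.*

The following elementary bounds show in what sense these results are sharp.

**Proposition 3.3.**

*(a) If both players have no regret in an $\varepsilon$-extension of $G$, every limit point of $\frac1T\sum_{t\le T}\sigma^t$ is a $2\varepsilon$-CCE of $G$.*

*(b) If payoffs lie in $[0,1]$ and player $p$ has no regret, then $\limsup_T\frac1T\sum_{t\le T}D_p^t\le\mu(d)$.*

*(c) Along a trajectory with $\sum_t\gamma_t=\infty$, a player with $n$ actions eventually puts probability at most $1-1/n$ on strictly dominated actions.*

*(d) In a dominance-solvable game, there is a non-empty open set of initial profiles from which the surviving actions always have probability above $1/2$.*

By (a), Theorem 3.1 cannot be extended beyond CCE. By (b), the constant $\mu(d)$ is optimal, so the worst case of projected gradient ascent equals the worst case over all no-regret algorithms. By (c), probability $1-\varepsilon$ cannot be replaced by $1$, and the number of actions must grow as $\varepsilon\to0$. By (d), the set $Z$ in Corollary 3.2 cannot have full measure.

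We now describe the two ingredients informally, and then the construction that combines them. The proofs are in the appendices.

### 3.1 A single learner with many twins

Suppose that a player spreads all probability evenly over $k$ actions paying $h-\eta$. Another $k$ actions pay $h$, and a single action pays $h+d$. Each probability changes at a rate equal to its payoff minus a common threshold. When $k\eta$ is large, that threshold is close to $h-\eta/2$.

With small steps, the second group therefore absorbs the probability in time about $2/(k\eta)$. Meanwhile, the best action collects only about $(2d+\eta)/(k\eta)$. If payoffs then change and the best action becomes poor, it loses even this amount.

### 3.2 An equilibrium supported on dominated actions

Suppose that each player chooses one of $R$ locations and receives $1-d$ if the locations match. Each player may also claim a free reward $d$, so that not claiming is $d$-dominated.

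Meeting at a uniformly random location without claiming yields $1-d$. No fixed action yields more than $d+(1-d)/R$ against this distribution. It is therefore a CCE when $d<1/2$ and $R$ is large. This is a variant of the example of [Viossat and Zapechelnyuk, 2013], and Appendix F adapts it to prove Corollary 3.2.

### 3.3 Two learners on a ring of twins

We arrange groups of twins $V_0,V_1,\dots$ along a path that leads into a ring, with the players owning alternate groups. Against $V_v$, the best group is $V_{v+1}$, the group $V_{v-1}$ is worse by $\eta$, and distant groups are much worse. The players then move in turn: one shifts probability from $V_v$ to $V_{v+2}$ while the other stays on $V_{v+1}$.

On the ring, these moves all take nearly the same time, and we assign parents in proportions given by $\sigma$. The drift of an original over one lap is then approximately proportional to its regret under $\sigma$. A small bonus makes this regret strictly negative, so the originals stay rare.

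The groups on the path copy a Nash equilibrium of $G$. They keep the players occupied until the step sizes have become small. The first two groups are so large that nearly all initial profiles are concentrated on them.

## A Projected Gradient Dynamics

From now on, $x_a^t$ denotes the probability of an action $a$ of either player. The *length* of a set $I$ of rounds is $\sum_{t\in I}\gamma_t$.

**Lemma A.1.** *In each round, each player has a threshold $\lambda^t$ such that, for all of that player's actions $a$,*
$$x_a^{t+1}=\big(x_a^t+\gamma_t(g_a^t-\lambda^t)\big)_+ .\tag{2}$$
*Moreover:*

*(a) $\lambda^t\le\max_ag^t_a$, and $\lambda^t$ is at least the mean of $g^t$ over any set $S$ of the player's actions containing the current support;*

*(b) $\gamma_t(g_a^t-\lambda^t)\le x_a^{t+1}-x_a^t\le\gamma_t(g_a^t-\lambda^t)_+$;*

*(c) $|x_a^{t+1}-x_{a'}^{t+1}|\le|x_a^t-x_{a'}^t|+\gamma_t|g_a^t-g_{a'}^t|$;*

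*(d) for $t\le T$, we have $x_a^T\le x_a^t+\max_{t\le r\le T}\sum_{\tau=r}^{T-1}\gamma_\tau(g_a^\tau-\lambda^\tau)$.*

*Proof.* Equation (2) is the optimality condition for projection onto a simplex, and (b) and (c) follow directly.

If $\lambda^t>\max_a g_a^t$, total probability would fall. The probability of $S$ cannot rise, so summing the lower bound in (b) over $S$ completes (a).

For (d), let $r$ be the last round in $[t,T]$ with $x_a^r=0$, or let $r=t$ if there is none. The positive part in (2) is inactive in rounds $r,\dots,T-1$. □

In particular, if the entries of $g^t$ differ by at most $1$, then $|g_a^t-\lambda^t|\le1$ and $|x_a^{t+1}-x_a^t|\le\gamma_t$. This will hold throughout Appendices B–E.

## B Construction of the Extension

### B.1 Constants

Let $n=\max_p|\Sigma_p|$. Choose $c>0$ such that the payoffs of $G$ lie in $[3c,1-3c]$, and subtract $c$ from all of them. This does not change the dynamics. Payoffs now lie in $[2c,1-4c]$. Our extension will have payoffs in $[0,1-3c]$, so adding $c$ back puts them in $(0,1)$.

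Let $\nu=\min\{\varepsilon,c\}$ and $\kappa=\nu(1-\sigma_{\max})$, where $\sigma_{\max}<1$ is the largest marginal probability of any action under $\sigma$. Choose the remaining constants in the following order.

1. Take $0<\beta\le\kappa/100$ such that, whenever (1) holds, its two sides differ by at least $4\beta$.
2. For $(i,j)\in\operatorname{supp}\sigma$, take even integers $N_{ij}\ge6$, with sum $N$, such that $N_{ij}-4\ge(1-\beta)\sigma_{ij}N$. Rounding a large multiple of $\sigma$ achieves this. Note that $N\ge12$.
3. Set $\theta=\beta/(8nN)$ and $\delta=\beta\theta$. These depend only on $G$, $\sigma$ and $\varepsilon$.
4. Given $(\bar\gamma_t)$, let $\Gamma=\sup_t\bar\gamma_t$. Take an even $L\ge6$ with $\bar\gamma_t\le\delta$ for all $t\ge L/2$. Set $\Lambda=L(2+\Gamma)$.
5. Take an integer $k$ so large that $\eta=2/(k\theta)$ and $\omega=2\eta/c$ satisfy $10\,\omega e^{2n\Lambda}\le\beta$.
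6. Set $M=2n+(L+N)k$ and $s=c\eta/(2M)$.
7. Take an integer $K>1/s$ with $2(K+M)(1-s)^{K-1}\le\varepsilon$.
8. Set $\rho=\min\{1/(7K),\ \eta/(16k(2+\Gamma))\}$.

We will repeatedly use
$$\rho\le\frac\eta2,\quad \eta\le\frac{\omega}{12},\quad\omega\le\frac\beta{10},\quad\beta\le\frac{\min\{c,\varepsilon\}}{100},\quad k\eta=\frac2\theta,\quad n+2k\rho\le\frac\beta\theta .$$

### B.2 Groups and parents

The twins form $L+N$ disjoint groups $V_0,\dots,V_{L+N-1}$. We extend the indices by setting $V_{v+N}=V_v$ for $v\ge L$. Player 1 owns the even groups and player 2 the odd ones. The groups $V_0$ and $V_1$ have $K$ members each, and all others have $k$.

Call $V_{v+1}$ the *successor* of $V_v$, call $V_v$ a *predecessor* of $V_{v+1}$, and call the two groups *neighbours*. Only $V_L$ has two predecessors, namely $V_{L-1}$ and $V_{L+N-1}$. The only cycle has length $N\ge12$. Hence four consecutive groups are distinct, and $V_{v+1}$ is the only common neighbour of $V_v$ and $V_{v+2}$.

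Each group has a label.

- Cut $V_L,\dots,V_{L+N-1}$ into consecutive blocks of $N_{ij}$ groups, one for each $(i,j)\in\operatorname{supp}\sigma$. Groups in that block have label $(i,j)$.
- Give $V_{L-1}$ the label of $V_{L+N-1}$.
- Give $V_0,\dots,V_{L-2}$ the label $*$.

Labels are thus $N$-periodic from index $L-1$ onwards.

Fix a Nash equilibrium $(x^*,y^*)$ of $G$, pure if possible. A twin labelled $(i,j)$ has parent $i$ or $j$, according to its owner. A twin labelled $*$ has parent $x^*$ or $y^*$.

### B.3 Payoffs and initial conditions

For an original $a$ and an opposing twin $b$, set
$$\hat u(a,b)=u(a,\pi(b))+\begin{cases}\nu&\text{if $b$ has label $(i,j)$ and }a\in\{i,j\},\\0&\text{otherwise.}\end{cases}$$
For each group $V_w$, pick any $b\in V_w$ and define
$$h_w=\min\{\hat u(\pi(a),b): a\text{ lies in a neighbour of }V_w\}-\eta .$$
Then $c\le h_w-\eta$ and $h_w\le1-3c$. For a twin $a$ and any opposing action $b$, set
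$$\hat u(a,b)=\begin{cases}h_w&\text{if $b\in V_w$ and $a\in V_{w+1}$,}\\ h_w-\eta&\text{if $b\in V_w$ and $a$ lies in a predecessor of $V_w$,}\\0&\text{otherwise.}\end{cases}$$
A parent always earns at least $2c$, and it earns at least $h_w+\eta$ in the first two cases. Since also $\nu\le\varepsilon$, this defines an $\varepsilon$-extension $\hat G$.

Let $Z$ be the set of profiles in which every action has probability less than $s$. It is relatively open, and it contains the uniform profile because $1/K<s$. Each player has between $K$ and $K+M$ actions. A coordinate of a uniformly random point in a simplex with $m$ vertices is at least $s$ with probability $(1-s)^{m-1}$. By the union bound and the choice of $K$, the set $Z$ is $\varepsilon$-large.

## C Dynamics over Each Stage

Fix a $\rho$-trajectory from $Z$ as in Theorem 3.1. We use the following notation, omitting $t$ when it is clear.

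- $z_v^t$ is the total probability of $V_v$.
- $U_v^t$ is the exact payoff in $\hat G$ of a member of $V_v$ against the opponent's current strategy.
- $o^t$ is the larger of the two players' total probabilities on originals.

An action is *used* if it has positive probability.

Let $t_0$ be the first round such that rounds $1,\dots,t_0-1$ have length at least $s/c$. We call these rounds the *opening*. Then $t_0\ge2$, and the opening has length at most $2+\Gamma$.

**Lemma C.1.** *During the opening, $g_a-\lambda\le8\omega$ for every original $a$. All twins used in round $t_0$ lie in $V_0\cup V_1\cup V_2$.*

*Proof.* During the opening, every probability is at most $s+s/c\le2s/c$. Each player therefore puts at most $2sM/c=\eta$ outside $V_0\cup V_1$.

Fix a player, and let $u^*\ge2c$ be that player's payoff at $(x^*,y^*)$. The player's group of size $K$ earns at least $(u^*-2\eta)(1-\eta)\ge u^*-3\eta$. Applying Lemma A.1(a) to all of the player's actions gives
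$$\lambda\ge u^*-3\eta-M/K-\rho\ge u^*-4\eta .$$

By the Nash property, an original has $g_a\le u^*+\eta+\rho$. Hence $g_a-\lambda\le6\eta\le8\omega$.

A twin outside $V_0\cup V_1\cup V_2$ earns zero against $V_0\cup V_1$. It therefore has $g_a\le\eta+\rho$ and $g_a-\lambda\le6\eta-2c\le-c$. Its probability starts below $s$, so it is zero in round $t_0$. □

The next lemma keeps unwanted groups out of the support.

**Lemma C.2.** *Suppose that one or two of a player's groups contain all the twins that the player uses. Suppose also that these groups have exact payoff at least $m$, and that one has exact payoff at least $m+\eta/2$. Then $\lambda>m+\rho$. Consequently, none of the player's actions with exact payoff at most $m$ gains probability.*

*Proof.* Let $S$ consist of these groups and the player's originals, so that $|S|\le3K$. Payoffs are non-negative and $m\le1$. The sum of the exact payoffs over $S$ thus exceeds $m|S|$ by at least $k\eta/2-n=1/\theta-n\ge1$. Lemma A.1(a) gives $\lambda\ge m+1/(3K)-\rho>m+\rho$. □

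Define
$$t_{v+1}=\inf\{t\ge t_v:z_v^t=0\}.$$
*Stage $v$* consists of the rounds $t_v\le t<t_{v+1}$, and it may be empty. In stage $v$, the owner of $V_v$ is the *mover* and the other player is the *holder*.

A round is *good* if $o^t\le\beta$ and the probabilities of any two twins in the same group differ by at most $\eta/k$. Round 1 is good. Let $T_*$ be the first round that is not good, with $T_*=\infty$ if there is none. We study the rounds before $T_*$, and prove in Appendix D that $T_*=\infty$.

The following lemma does not require small steps.

**Lemma C.3.** *Suppose that $t_v<T_*$. Then all twins used in round $t_v$ lie in $V_v\cup V_{v+1}\cup V_{v+2}$. In each round $t<T_*$ of stage $v$:*

*(a) all twins used in rounds $t$ and $t+1$ lie in $V_v\cup\dots\cup V_{v+3}$;*

*(b) $z_{v+3}^t\le6\omega$, and $z^t_{v+3}=0$ if $z_v^t>\omega$;*

*(c) $z_{v+3}^{t+1}\le z_{v+3}^t+2\gamma_t/\theta$;*

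*(d) the mover's threshold is at least $h_{v+1}-o^t-7\omega$, and the holder's is at least $\min\{h_v,h_{v+2}\}-o^t-7\omega$;*

*(e) rounds $t_v,\dots,t-1$ have length at most $(1+4\beta)\theta$.*

*Proof.* We use induction on $v$. For $v=0$, the first assertion is Lemma C.1. For $v>0$, we have $z_{v-1}^{t_v}=0$, so it follows from (a) for stage $v-1$, or from the first assertion for that stage if the stage is empty.

Within stage $v$, we use induction on $t$. Assume that, in rounds $t_v,\dots,t$, property (b) holds and all twins used lie in $V_v\cup\dots\cup V_{v+3}$. This is true for $t=t_v$. In round $t$,
$$\begin{aligned}
U_v&=(h_{v+1}-\eta)z_{v+1}, & U_{v+2}&=h_{v+1}z_{v+1}+(h_{v+3}-\eta)z_{v+3},\\
U_{v+1}&=h_vz_v+(h_{v+2}-\eta)z_{v+2}, & U_{v+3}&=h_{v+2}z_{v+2}.
\end{aligned}$$

*Step 1: the mover.* Since $h_{v+3}-\eta\ge\eta$,
$$U_{v+2}-U_v\ge\eta(z_{v+1}+z_{v+3})\ge(1-\beta)\eta.\tag{3}$$
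Also $z_{v+1}\ge1-o-6\omega\ge1/2$, so $U_v\ge c/2\ge z_{v+3}$.

Any group of the mover other than $V_v$ and $V_{v+2}$ neighbours at most one of $V_{v+1}$ and $V_{v+3}$, and it is not the successor of $V_{v+1}$. It thus earns at most $\max\{U_v,z_{v+3}\}=U_v$.

Apply Lemma C.2 with $m=U_v$. No other group of the mover enters the support, $z_v$ does not increase, and $\lambda>U_v\ge h_{v+1}-o-7\omega$.

*Step 2: the holder, when $z_v>\omega$.* The holder uses only the group $V_{v+1}$. Every other group of the holder earns at most $\max\{(h_v-\eta)z_v,\ h_{v+2}z_{v+2}\}$. We have
$$U_{v+1}-(h_v-\eta)z_v\ge\eta(z_v+z_{v+2})\ge\eta/2,\qquad U_{v+1}-h_{v+2}z_{v+2}\ge c\omega-\eta=\eta .$$
Apply Lemma C.2 with $m=U_{v+1}-\eta/2$. No other group enters, so $z_{v+3}^{t+1}=0$. Moreover, $\lambda>m\ge\min\{h_v,h_{v+2}\}-o-2\eta$.

*Step 3: the holder, when $z_v\le\omega$.* Now $z_{v+2}\ge1-o-\omega\ge1/2$. Put $m=(h_{v+2}-\eta)z_{v+2}\ge c/2$. Then $U_{v+1}\ge m$ and $m+\eta/2\le U_{v+3}\le m+\eta$. Every other group of the holder earns at most $\max\{z_v,m\}=m$.

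By Lemma C.2, no other group enters, and $\lambda>m+\rho\ge h_{v+2}-o-2\omega$. By Lemma A.1(b), the group $V_{v+3}$ gains at most $k\eta\gamma_t=2\gamma_t/\theta$.

Steps 1–3 prove (a), (c) and (d) for round $t$.

*Step 4: progress.* Let $\Phi^t=z_v^t+k\max_{a\in V_v}x_a^t$. Since $|V_v|\ge k$, in a good round we have
$$0\le\Phi^t\le2z_v^t+\eta.\tag{4}$$
Suppose that $z_v^{t+1}>0$, and let $\lambda$ be the mover's threshold. By (2),
$$\max_{a\in V_v}x_a^{t+1}\le\max_{a\in V_v}x_a^t+\gamma_t(U_v+\rho-\lambda).$$
The group $V_{v+2}$ gains at least $k\gamma_t(U_{v+2}-\rho-\lambda)$, and the mover's originals lose at most $n\gamma_t$. Hence
$$z_v^{t+1}-z_v^t\le-k\gamma_t(U_{v+2}-\rho-\lambda)+n\gamma_t .$$
The threshold cancels when we combine these bounds. By (3),
$$\Phi^{t+1}-\Phi^t\le-\gamma_t\big((1-\beta)k\eta-2k\rho-n\big)\le-\frac{2(1-2\beta)}{\theta}\gamma_t .\tag{5}$$

*Step 5: closing the induction.* Suppose that round $t+1$ is still in stage $v$. If $z_v^t>\omega$, Step 2 gives (b) for round $t+1$.

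Otherwise, let $t'\le t$ be the first round of the stage with $z_v^{t'}\le\omega$. Then $z_{v+3}^{t'}=0$, and $z_v\le\omega$ in rounds $t',\dots,t+1$. By (4), $\Phi^{t'}\le3\omega$. By (5), rounds $t',\dots,t$ therefore have length at most $3\omega\theta$. Now (c) gives $z_{v+3}^{t+1}\le6\omega$, which is (b) for round $t+1$.

Finally, $\Phi^{t_v}\le2(1+\beta)$. Summing (5) bounds the length in (e) by $\theta(1+\beta)/(1-2\beta)\le(1+4\beta)\theta$. □

By (e), the part of any stage before $T_*$ has length at most $2+\Gamma$.

If $t_v<T_*$, stages $v$ and $v+1$ cannot both be empty, since the owner of $V_{v+1}$ would then use no twins in the good round $t_v$. Hence every round in $[t_0,T_*)$ belongs to a stage, and $t_v\ge2+\lfloor v/2\rfloor$ whenever $t_v<T_*$. By the choice of $L$, we have $\gamma_t\le\delta$ for $t_{L-4}\le t<T_*$.

**Lemma C.4.** *For $v\ge L-4$, the part of stage $v$ before $T_*$ has length at most $(1+5\beta)\theta$. If $v\ge L$ and $t_{v+1}<T_*$, stage $v$ has length at least $(1-6\beta)\theta$.*

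*Proof.* The upper bound follows from Lemma C.3(e), because one further round adds at most $\delta=\beta\theta$.

For the lower bound, Lemma C.3 applied to stage $v-1$ gives $z_{v+2}^{t_v}\le6\omega+2\delta/\theta\le3\beta$. Thus $z_v^{t_v}\ge1-4\beta$.

Consider a round of stage $v$ with $z_v>\omega$. Then $z_{v+3}=0$, so $U_{v+2}-U_v\le\eta$. Let $\lambda$ be the mover's threshold.

- If $\lambda\le U_v+\eta/2$, then $V_v$ loses at most $k\gamma_t(\eta/2+\rho)$.
- Otherwise, $V_{v+2}$ gains at most $k\gamma_t(\eta/2+\rho)$, and the mover's originals gain at most $n\gamma_t$.

In both cases, $z_v$ falls by at most $(1+\beta)\gamma_t/\theta$. Over these rounds it must fall by at least $1-4\beta-\omega\ge1-5\beta$. Their length is therefore at least $\theta(1-5\beta)/(1+\beta)\ge(1-6\beta)\theta$. □

## D The Originals Stay Rare

Call stage $v$ *plain* if $V_{v-1},\dots,V_{v+3}$ share a label, omitting $V_{-1}$ when $v=0$. We call this the label of the stage. Stages $0,\dots,L-5$ are plain with label $*$.

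**Lemma D.1.** *Let $t<T_*$ lie in a plain stage, and let $a$ be an original of player 1. If the label is $*$, then*
$$g_a-\lambda\le2o^t+8\omega.$$
*If the label is $(i,j)$, then*
$$g_a-\lambda\le u(a,j)-u(i,j)-\nu\mathbf 1_{\{a\ne i\}}+3\beta .\tag{6}$$
*The symmetric statements hold for player 2.*

*Proof.* The two predecessors of $V_L$ share a label. Hence all neighbours of $V_v$, $V_{v+1}$ and $V_{v+2}$ carry the label of the stage.

Suppose that this label is $(i,j)$. Then $h_w=u(i,j)+\nu-\eta$ for each odd $w\in\{v,v+1,v+2\}$. Parts (d) and (a) of Lemma C.3 give
$$\lambda\ge u(i,j)+\nu-\eta-o^t-7\omega,\qquad g_a\le u(a,j)+\nu\mathbf 1_{\{a=i\}}+o^t+\rho .$$
Subtracting yields (6), since $\eta+\rho\le\omega$ and $2o^t+8\omega\le3\beta$.

For the label $*$, the same bounds hold with $(x^*,y^*)$ in place of $(i,j)$ and without the terms in $\nu$. The claim then follows from $u(a,y^*)\le u(x^*,y^*)$. □

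**Lemma D.2.** *Let $f^t\le1$ for all $t$. Suppose that $f^t\le F_{ij}$ whenever $t<T_*$ lies in a plain stage with label $(i,j)$. Let $\ell\ge0$ satisfy*
$$\ell\ge(1-12\beta)\sum_{i,j}\sigma_{ij}F_{ij}+12\beta .$$
*Then every finite interval $I\subseteq[t_{L-4},T_*)$ of rounds satisfies*
$$\sum_{t\in I}\gamma_t(f^t-\ell)\le4N\theta .$$

*Proof.* A *lap* consists of $N$ consecutive stages $v\ge L$, each with $t_{v+1}<T_*$. A lap contains at least $N_{ij}-4\ge(1-\beta)\sigma_{ij}N$ plain stages with label $(i,j)$. By Lemma C.4, their share of its length is at least
$$\frac{(1-\beta)(1-6\beta)}{1+5\beta}\,\sigma_{ij}\ge(1-12\beta)\sigma_{ij}.$$
Bound $f^t$ by $F_{ij}$ on a share $(1-12\beta)\sigma_{ij}$, and by $1$ on the remaining share $12\beta$. This shows that each lap contributes at most zero to the sum.

The interval $I$ splits into laps and at most $N+5\le2N$ further stages or parts of stages. Each of the latter has length at most $2\theta$, and $f^t-\ell\le1$. □

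**Proposition D.3.** *Every round is good.*

*Proof.* Suppose that $T=T_*$ is finite. We check both conditions for round $T$ to be good.

*Differences within groups.* Consider a group with positive probability in round $T$. We claim that there is a round $r\le T$ in which its members' probabilities differ by at most $s$, and such that rounds $r,\dots,T-1$ have length at most $4(2+\Gamma)$.

If $T\le t_0$, take $r=1$. Otherwise, round $T-1$ lies in some stage $v$, and by Lemma C.3(a) the group is $V_w$ with $v\le w\le v+3$.

- If $w\le2$, take $r=1$. The rounds before $T$ lie in the opening and at most three stages.
- If $w\ge3$, take $r=t_{w-3}$. The group is unused in that round by Lemma C.3, and rounds $r,\dots,T-1$ lie in at most four stages.

This proves the claim. Within a group, the values $g_a^t$ differ by at most $2\rho$. By Lemma A.1(c), the probabilities in round $T$ differ by at most $s+8\rho(2+\Gamma)\le\eta/k$.

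*Originals before stage $L-4$.* Put $T'=\min\{T,t_{L-4}\}$. The rounds before $T'$ have length at most $\Lambda$. For $t<T'$, Lemmas C.1, D.1 and A.1(b) give $o^{t+1}\le o^t+n\gamma_t(2o^t+8\omega)$. Equivalently,
$$o^{t+1}+4\omega\le(1+2n\gamma_t)(o^t+4\omega).$$
Since $o^1\le ns\le\omega$, we obtain $o^{T'}\le5\omega e^{2n\Lambda}\le\beta/2$.

*Originals from stage $L-4$ onwards.* Fix an original $a$, say of player 1. Let $f^t=g_a^t-\lambda^t$, and let $F_{ij}$ be the right-hand side of (6). Because $\sigma$ is a CCE,
$$\sum_{i,j}\sigma_{ij}F_{ij}\le-\kappa+3\beta\le-97\beta .$$
Lemma D.2 therefore applies with $\ell=0$. By Lemma A.1(d), $x_a^T\le x_a^{T'}+4N\theta$. Summing over either player's originals gives
$$o^T\le\beta/2+4nN\theta=\beta.$$

Round $T$ is thus good, a contradiction. □

## E Proof of Theorem 3.1

We take $\delta$, $\hat G$, $\rho$ and $Z$ from Appendix B. All parents are pure if $(x^*,y^*)$ is pure.

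By Proposition D.3, the preceding lemmas hold with $T_*=\infty$. Every stage ends, because its length is bounded and $\sum_t\gamma_t=\infty$.

*Part (i).* We have $o^t\le\beta\le\varepsilon$ in every round.

*Part (ii).* Fix $E\subseteq\Sigma_1\times\Sigma_2$ and let $f^t=\sigma^t(E)$. In a plain stage with label $(i,j)$, the distribution $\sigma^t$ puts probability at least $1-2\beta$ on $(i,j)$. Lemma D.2 thus applies with
$$F_{ij}=\mathbf 1_E(i,j)+2\beta,\qquad \ell=\sigma(E)+14\beta.$$
The rounds before $t_{L-4}$ have length at most $\Lambda$. Hence, for all $r\le T$,
$$\sum_{t=r}^T\gamma_t(f^t-\ell)\le C:=\Lambda+4N\theta.\tag{7}$$
Taking $r=1$ shows that the weighted average of $f^t$ has limit superior at most $\ell$.

For standard steps, write $1/\gamma_0=0$. Summation by parts and (7) give
$$\sum_{t=1}^T(f^t-\ell)=\sum_{r=1}^T\Big(\frac1{\gamma_r}-\frac1{\gamma_{r-1}}\Big)\sum_{t=r}^T\gamma_t(f^t-\ell)\le\frac C{\gamma_T}=o(T).$$
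The unweighted average therefore has the same bound. Maximising over the finitely many sets $E$ bounds the limit superior of each total variation distance by $14\beta\le\varepsilon$.

*Part (iii).* From round $t_L$ on, every group in use has a label in $\operatorname{supp}\sigma$. So does every neighbour of a group $V_w$ with $w\ge L$. In particular, the twins used by player $p$ have parents in $S_p$.

Let $a$ satisfy (1), and write $\overline u$ and $\underline u$ for its left and right sides. Then $a\notin S_p$, so $a$ never receives the bonus $\nu$. For $t\ge t_L$, Lemma C.3 gives
$$g_a\le\overline u+\beta+\rho,\qquad\lambda\ge\underline u-\eta-\beta-7\omega .$$
Since $\underline u-\overline u\ge4\beta$, we have $g_a-\lambda\le-\beta$. By (2), the probability of $a$ reaches zero in finitely many rounds and stays there. □

## F Proof of Corollary 3.2

If $d<1/2$, let $\varphi=1$. Otherwise, choose $\varphi>0$ with $\mu(d)-\varepsilon/2<\varphi<\mu(d)$. In both cases $d\varphi<1-d$. We can therefore choose $d'\in(d,1)$, an integer $R\ge2$ and $\xi\in(0,1)$ with
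$$d'\varphi+\xi+\frac1R\le1-d',\qquad\frac{d'}{1+4\xi}>d .\tag{8}$$

*The base game.* Each player has an action $O$ and actions $(r,q)$, where $r\in\{1,\dots,R\}$ and $q\in\{0,1-\xi,1\}$. The game is symmetric, with
$$u\big((r,q),(r',q')\big)=d'q+(1-d')\mathbf 1_{\{r=r'\}},\qquad u\big((r,q),O\big)=d'q .$$
The action $O$ earns $1+\xi$ against $O$ and against every $(r',1)$. It earns $-\xi$ against all other actions.

Each $(r,q)$ with $q<1$ is strictly dominated by $(r,1)$. After these actions are deleted, $O$ is strictly dominant. The profile $(O,O)$ is a strict Nash equilibrium.

*The equilibrium.* Under $\sigma$, both players play the same action $(r,q)$. The location $r$ is uniform. Independently, $q=0$ with probability $\varphi$ and $q=1-\xi$ otherwise.

Following $\sigma$ yields at least $1-d'\varphi-\xi$, whereas a fixed action yields at most $d'+1/R$. By (8), $\sigma$ is a CCE. Neither marginal is a point mass, and $O$ satisfies (1).

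*The extension.* Rescale payoffs by $u\mapsto(u+2\xi)/(1+4\xi)$, so that they lie in $(0,1)$. Apply Theorem 3.1 with $\bar\gamma_t=\gamma_t$, with pure parents, and with an accuracy $\varepsilon'\le\varepsilon/2$ such that
$$2\varepsilon'<\min\Big\{\frac{d'}{1+4\xi}-d,\ \frac{d'\xi}{1+4\xi}\Big\}.$$
By Definition 2.3, the following hold in $\hat G$.

- Every twin is strictly dominated by its pure parent.
- Every $(r,q)$ with $q<1$ is strictly dominated by $(r,1)$.
- Against every action, $(r,1)$ earns more than $d$ above $(r,0)$ and above each twin of $(r,0)$.
- The action $O$ is the unique best reply to $O$ and to each $(r,1)$.

These are finitely many strict inequalities. Take an open neighbourhood of $\hat G$, of radius at most $\rho$, on which they persist and payoffs stay in $(0,1)$. Every game in it reduces to $(O,O)$ in two rounds of deletion, and its trajectories are $\rho$-trajectories of $\hat G$.

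Part (i) of the corollary follows from Theorem 3.1(iii). Next, $D_p^t$ is at least the probability under $\sigma^t$ that player $p$'s action has $q=0$. Theorem 3.1(ii) thus gives
$$\liminf_T\frac1T\sum_{t\le T}D_p^t\ge\varphi-\varepsilon'\ge\mu(d)-\varepsilon .$$
Finally, if $d<1/2$, every action in $S_p$ has $q=0$. Parts (i) and (iii) of Theorem 3.1 then give $D_p^t\ge1-\varepsilon$ for all large $t$. □

## G Proof of Proposition 3.3

We argue for player 1.

*(a)* By Definition 2.3, $u(a,\pi(y^t))\le\hat u(a,y^t)+\varepsilon$ for every original $a$. Also
$$\hat u(x^t,y^t)\le\hat u(\pi(x^t),y^t)\le u(\pi(x^t),\pi(y^t))+\varepsilon .$$
The average gain from deviating to $a$ in $G$ is therefore at most the average regret in $\hat G$ plus $2\varepsilon$.

*(b)* We may assume that a $d$-dominated action exists. The action dominating it always earns at least $d$, while every $d$-dominated action earns at most $1-d$. The player's payoff in round $t$ is thus at most $1-dD_1^t$. No regret gives
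$$1-\frac dT\sum_{t\le T}D_1^t\ge d-o(1).$$
Together with $D_1^t\le1$, this proves the bound.

*(c)* Let $a$ be strictly dominated by a mixed strategy, with margin $e>0$. Among the strategies dominating $a$ with margin at least $e$, choose $q$ to maximise $\sum_bu(q,b)$. Then $q$ uses only undominated actions, since replacing a dominated one would increase this sum.

If $x_a^{t+1}>0$, then (2) and Lemma A.1(b) give
$$x_a^{t+1}-q\cdot x^{t+1}\le x_a^t-q\cdot x^t-e\gamma_t .$$
If $x_a^{t+1}=0$, the left side is non-positive. Hence $x_a^t\le q\cdot x^t$ for all large $t$. Eventually, therefore, some undominated action is among the most probable ones in each round, and it has probability at least $1/n$.

*(d)* The surviving profile is a strict Nash equilibrium, because a best reply to the opponent's surviving action is never deleted. For small $e\in(0,1/2)$, consider the profiles in which both surviving actions have probability above $1-e$. At such profiles both actions are best replies. By Lemma A.1(a) and (b), their probabilities do not decrease. This open set is therefore invariant. □
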